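# Optimal Centroids Drift to the Median: The Limit of Repeatedly Clustered Model Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MUCSC algorithm of Cui, Su, Zhou and Pan compresses a model update by unbiased rounding to $Z$ centroids chosen to minimize the variance. It does so twice, first at the clients and then on the average of their messages. We ask what happens when this step is repeated, as it is when a running average passes along a chain of $N$ clients. For high-dimensional updates with i.i.d. entries, we prove that the centroids converge as the chain grows, and we determine the limiting error exactly. Every message has the correct mean, but the centroids gather at the *median* of the entries. If the mean and median differ, the error stays above a positive constant however large $Z$ is. If they coincide, it has order $Z^{-\min\{2,1+1/\kappa\}}$, with an extra logarithm at $\kappa=1$, where $\kappa$ is the density at the median times the mean absolute deviation. For uniform entries it equals $\frac1{12}\tan^2\frac{\pi}{Z+1}$. For arbitrary bounded updates in high dimension and $N\ge2Z$, the worst-case error is $\Theta(\min\{\sqrt{N/Z^3},1\})$.

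## I. Introduction

Clients in Federated Learning (FL) exchange very long vectors over slow links, so their updates must be compressed. In Model Update Compression by Soft Clustering (MUCSC) [1], a sender picks $Z$ centroids and rounds each entry, without bias, to one of the two adjacent ones. The centroids are chosen to minimize the rounding variance. The parameter server (PS) averages the clustered updates and clusters the result again.

The input to this second clustering is unusual, because it was produced by earlier clusterings. In the star network of [1], this happens only once. In a relay chain or a ring all-reduce it happens at every hop, and the centroids of one node shape the data from which the next node chooses its own. This leads to our question.

*If every node chooses the best centroids for its own message, where do the centroids go, and how accurate is the final average?*

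Adding up the one-hop guarantees gives an error of $O(N/Z^2)$ per entry. This bound says nothing about the centroids, and it is vacuous for long chains. We contribute the following.

- For i.i.d. entries, we prove that the centroids converge to the unique solution of a three-term recursion, which also determines the limiting error (Theorem 1).
- We show that this error tends to zero with $Z$ if and only if the mean of the entries equals their median. In that case we find its exact order, which has a phase transition (Theorem 2).
- For arbitrary inputs and finite chains, we improve $O(N/Z^2)$ to $O(\sqrt{N/Z^3})$ and give a matching example (Theorem 3).

Sec. II reviews earlier work, and Secs. III and IV define the process. Sec. V states the results, Sec. VI works out examples, and Sec. VII concludes. The theorems are proved in the appendices.

## II. Related Work

### A. Choosing Centroids for One Vector

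The objective of MUCSC is also known as adaptive stochastic quantization. ZipML [2] showed that optimal centroids can be taken among the entries and found by dynamic programming. QUIVER [3] computes them in $O(Zd)$ time for a sorted vector of length $d$. Faghri et al. [4] optimized the levels by descent methods. The first-order condition that we use appears in [1], [3] and [4].

Pagès and Wilbertz [5] determined the high-resolution error of the same problem, which they call dual quantization. Recent work treats inner-product objectives [6] and entropy constraints [7]. These optimality results concern a single compression of a given input.

### B. Repeated Compression

Yang, Grover and Kar [9] showed that distortions add along an aggregation tree and derived rate bounds for Gaussian sources. DynamiQ [8] recompresses partial sums in multi-hop all-reduce, using rescaled copies of predetermined levels.

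The closest constructions we know are the recursive quantization of Pagès and Sagna [10] and its unbiased version by Jourdain and Pagès [11]. They requantize a Markov chain after each step and bound the error over a finite horizon as the grids become finer. We fix the grid size and study the long-run motion of the optimal grids. We know of no earlier description of that motion.

Two classical ideas enter our proofs. Estimating a mean by a birth–death chain on a fixed grid comes from finite-memory estimation [12]. Comparing a small-step recursion with a differential equation is the method of [13]. The main new step is to show that centroids eventually stop jumping between clusters, so that this method applies.

## III. Preliminary

Client $n\in\{1,\dots,N\}$ holds an update $\mathbf U^n\in[0,1]^d$, and the target is $\bar{\mathbf U}=\frac1N\sum_n\mathbf U^n$. Any other bounded range reduces to this one by an affine map. Throughout, $Z\ge2$.

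Let $R=\{r_1<r_2<\cdots\}$ be a finite set of centroids. A number $x\in[r_z,r_{z+1}]$ is rounded to $r_{z+1}$ with probability $(x-r_z)/(r_{z+1}-r_z)$, and to $r_z$ otherwise. The result has mean $x$ and variance
$$g_R(x)=(r_{z+1}-x)(x-r_z).$$
Given a vector $\mathbf D$, the objective of MUCSC is
$$J(\mathbf D,R)=\frac1d\sum_{\ell=1}^d g_R(D_\ell),\tag{1}$$
to be minimized over sets of at most $Z$ points whose convex hull contains all entries.

**Table I. Notation.** Here $U$ is one random entry of an update.

| Notation | Meaning |
|---|---|
| $\Delta_z$ | the gap $r_{z+1}-r_z$ |
| $F,\ f$ | distribution function and density of $U$ |
| $\mu,\ m$ | mean and median of $U$ |
| $A(x),\ B(x)$ | $\mathbb E(U-x)_+$ and $\mathbb E(x-U)_+$ |
| $\tau,\ \kappa$ | $\mathbb E\lvert U-m\rvert$ and $\tau f(m)$ |
| $L(x)$ | $\mathbb E\lvert U-x\rvert-\tau=\int_m^x(2F-1)$ |

## IV. MUCSC Along a Chain

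### A. The Algorithm

Client $n$ receives $\widetilde{\mathbf D}_{n-1}$ and performs three steps.

1. Form the running average $\mathbf D_n=(1-\frac1n)\widetilde{\mathbf D}_{n-1}+\frac1n\mathbf U^n$, with $\mathbf D_1=\mathbf U^1$.
2. Choose $R_n$ to minimize $J(\mathbf D_n,R)$, and call the minimum $J_n$.
3. Round the entries independently to $R_n$, and forward the result $\widetilde{\mathbf D}_n$.

We have $\widetilde{\mathbf D}_N-\bar{\mathbf U}=\sum_n\frac nN(\widetilde{\mathbf D}_n-\mathbf D_n)$. Given the updates, the summands are martingale differences. The output is therefore unbiased, and its error is
$$\mathcal E_{N,d}:=\frac1d\,\mathbb E\|\widetilde{\mathbf D}_N-\bar{\mathbf U}\|^2=\sum_{n=1}^N\frac{n^2}{N^2}\,\mathbb EJ_n.\tag{2}$$
The variance of the aggregate is the quantity through which compression enters the training bounds of [1].

### B. How a Centroid Moves

The following informal picture is justified in Appendix A. For large $n$, the entries of $\mathbf D_n$ form $Z$ narrow clusters, one near each old centroid. Within cluster $z$, the best new centroid is the quantile of order $\Delta_z/(\Delta_{z-1}+\Delta_z)$.

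Thus a centroid with equal gaps on both sides moves toward the median of the fresh entries. Away from the median, it can rest only if its outer gap exceeds its inner gap by a definite factor. Only boundedly many such gaps fit in $[0,1]$.

## V. Error Analysis

### A. Assumptions

**Assumption 1.** Each client uses an exact minimizer of (1) whose points are entries of its vector. Remaining ties may be broken by any rule.

The algorithms of [2] and [3] return such minimizers. The iterative method of [1] pursues the same objective, but we do not analyze its truncated runs.

**Assumption 2.** All entries of all updates are i.i.d. on $[0,1]$, with a density $f$ that is continuous and positive on $(0,1)$.

### B. Analysis of Long Chains

**Theorem 1.** *Under Assumptions 1 and 2, exactly one sequence $0=r_1<\dots<r_Z=1$ satisfies*
$$F(r_z)\,\Delta_{z-1}=(1-F(r_z))\,\Delta_z,\qquad 1<z<Z.\tag{3}$$
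*Let $\nu^*$ be the probability law on these points whose masses satisfy*
$$p_z\,A(r_z)=p_{z+1}\,B(r_{z+1}),\qquad 1\le z<Z,\tag{4}$$
*and put $V_Z=\sum_zp_z(r_z-\mu)^2$. Then*
$$\lim_{N\to\infty}\ \limsup_{d\to\infty}\ |\mathcal E_{N,d}-V_Z|=0.$$
*In the same iterated limit, the empirical law of the entries of $\widetilde{\mathbf D}_N$ converges weakly in probability to $\nu^*$.*

The proof is in Appendix A.

**Remark.** The masses $p_z$ do not appear in (3). In the limit, the position of a centroid does not depend on how many entries use it.

### C. Tradeoff between Accuracy and the Number of Centroids

**Theorem 2.** *Let Assumption 2 hold.*

*(a) For every $\eta>0$, the number of limiting centroids outside $[m-\eta,m+\eta]$ is bounded independently of $Z$.*

*(b) For every $Z$,*
$$V_Z\ \ge\ \frac{\tau}{3}\,\bigl(\mathbb E|U-\mu|-\mathbb E|U-m|\bigr),\tag{5}$$
*and the right side is positive whenever $\mu\ne m$.*

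*(c) If $\mu=m$ and $f$ is Lipschitz near $m$, then, with constants depending only on $F$,*
$$V_Z\asymp\begin{cases}Z^{-2},&\kappa<1,\\ Z^{-2}\log Z,&\kappa=1,\\ Z^{-1-1/\kappa},&\kappa>1.\end{cases}$$

The proof is in Appendix B.

**Remark.** The floor (5) does not occur in the star network. For $Z\ge3$, the PS could use $\{0,\mu,1\}$, for which $g_R(x)\le|x-\mu|$. Each entry of its average has variance at most $1/(4N)$. The total error is therefore at most $1/(4N)+1/(2\sqrt N)$.

### D. Analysis of Arbitrary Updates

The next result needs neither Assumption 2 nor a limit.

**Theorem 3.** *Under Assumption 1, there are absolute constants $c,C>0$ such that all updates in $[0,1]^d$ satisfy*
$$\mathcal E_{N,d}\le C\min\Bigl\{\frac N{Z^2},\ \sqrt{\frac N{Z^3}},\ 1\Bigr\}.$$
*If $Z\ge4$, $N\ge2Z$ and $d\ge CZ\log N$, there are deterministic updates, consisting of only two distinct vectors, for which*
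$$\mathcal E_{N,d}\ge c\min\bigl\{\sqrt{N/Z^3},\ 1\bigr\}.$$

The proof is in Appendix C.

**Remark.** To guarantee a fixed small error in high dimension, MUCSC needs $\Theta(N^{1/3})$ centroids, or $\frac13\log_2N+O(1)$ bits per entry.

### E. Practical Implementation

Both failures come from the selection rule, and two elementary variants show that the message format can avoid them.

*Pinning half of the centroids.* Minimize (1) only over sets containing the uniform grid on $[0,1]$ with $\lceil Z/2\rceil$ gaps. The previous client's set is always a candidate, and each entry has moved by at most $1/n$. Hence $J_n\le2/(nZ)$, and (2) gives $\mathcal E_{N,d}\le2/Z$ for all inputs and all $N$.

*Centering at the mean.* If Assumption 2 holds and $\mu$ is known, fix centroids by starting at $\mu$ and stepping outward from $r$ by $\delta+(r-\mu)^2$, stopping at $0$ and $1$. This uses $O(\delta^{-1/2})$ centroids. For large $n$, the variance $s_n$ of an entry obeys
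$$s_n\le(1-1/n)^2s_{n-1}+1/n^2+(\delta+s_{n-1})/n.$$
The limiting error is thus at most $\delta=O(Z^{-2})$. When $\mu\ne m$, optimizing at every hop is worse than this by a factor $\Omega(Z^2)$.

## VI. Performance Evaluation

The values in this section come from the formulas above. We report no training experiments.

### A. Uniform Entries

For $F(x)=x$, equation (3) says that $r_{z+1}(1-r_z)$ does not depend on $z$. With $\vartheta=\pi/(Z+1)$, the solution is
$$r_z=\frac{\sin((z-1)\vartheta)}{2\cos\vartheta\,\sin(z\vartheta)}=\frac{1-\tan\vartheta\cot(z\vartheta)}2.$$
Equation (4) reads $p_{z+1}/p_z=(1-r_z)^2/r_{z+1}^2$, so $p_z\propto\sin^4(z\vartheta)$. The sums of $\sin^4(z\vartheta)$ and of $\sin^2(z\vartheta)\cos^2(z\vartheta)$ are $3(Z+1)/8$ and $(Z+1)/8$. Therefore
$$V_Z=\frac1{12}\tan^2\frac\pi{Z+1}.$$

**Table II. Error for uniform entries.**

| $Z$ | One compression, $1/(6(Z-1)^2)$ | Infinite chain, $V_Z$ |
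|---|---|---|
| 4 | 0.0185 | 0.0440 |
| 8 | 0.00340 | 0.0110 |
| 16 | 0.000741 | 0.00291 |

As $Z\to\infty$, infinitely many compressions cost only $\pi^2/2$ times as much as one.

### B. Comparison with a Fixed Grid

On the fixed uniform grid with gap $h=1/(Z-1)$, an entry stored at $x$ has expected cost $\frac hn\mathbb E|U-x|+O(n^{-2})$ at step $n$. By (2), the long-chain error lies between $\tau h/2$ and $h/2$.

For large $Z$, MUCSC therefore beats this grid in every case of Theorem 2(c), and loses to it whenever $\mu\neq m$. For example, if the entries are squares of uniform variables, then $\mu=1/3$ and $m=\tau=1/4$. In that case (5) gives $V_Z>5\cdot10^{-4}$ for every $Z$.

## VII. Conclusion

Repeated optimal clustering drives the centroids to the median, although the quantity being transmitted is the mean. The accuracy of a long chain depends on whether these two points agree. Theorem 1 takes $d\to\infty$ first and gives no rate in $N$. Finding that rate, and treating entries with different distributions, remain open.

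## Appendix A. Proof of Convergence for Long Chains

### A. Key Lemmas

A *state* is a law with atoms $0=r_1<\dots<r_Z=1$ and positive masses $p_z$. We identify it with the vector $(r,p)$. Laws with at most $Z$ atoms converge weakly to a state exactly when their atoms and masses converge.

We first study the process for $d=\infty$. Let $U_1,U_2,\dots$ be independent with law $F$, and put $Y_1=U_1$ and
$$Y_n=(1-1/n)X_{n-1}+U_n/n.$$
Let $R_n$ minimize $\mathbb Eg_R(Y_n)$ over sets $\{0,1\}\subseteq R\subset[0,1]$ with $|R|\le Z$, and require this minimizer to lie in the support of $Y_n$. In this appendix $J_n$ denotes the minimum. Let $X_n$ be the rounding of $Y_n$ to $R_n$, and let $\nu_n$ be its law. Any sequence $(\nu_n)$ obtained in this way is a *trajectory*.

**Lemma 1.** *In every trajectory, $\nu_n$ is a state with support $R_n$. For $n\ge2$,*
$$J_n\le1/n,\qquad R_n\subseteq(1-1/n)R_{n-1}+[0,1/n].\tag{6}$$
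*Any consecutive points $r^-<r<r^+$ of $R_n$ satisfy*
$$\mathbb E[Y_n-r^-;\ r^-<Y_n<r]=\mathbb E[r^+-Y_n;\ r<Y_n<r^+].\tag{7}$$
*The set of trajectories is compact under termwise weak convergence.*

*Proof.* By induction, $Y_n$ has no atoms and its support contains $0$ and $1$. Bisecting a gap of positive probability strictly lowers the cost, so a minimizer has exactly $Z$ points. An interior point receiving no mass could be deleted for free, which is therefore impossible. The endpoints receive mass because they lie in the support.

The candidate $R_{n-1}$ gives $J_n\le1/n$, since $g_R(x)\le\operatorname{dist}(x,R)$. The inclusion in (6) is the support requirement. Equation (7) says that the derivative of the cost in $r$ vanishes.

For compactness, suppose that a sequence of states $\nu_{n-1}$ converges to a state. Then the laws and supports of $Y_n$ converge. The function $g_R(x)=\max_z[(r_{z+1}-x)(x-r_z)]_+$ is jointly continuous in $x$ and the weakly ordered tuple $r$. Hence limits of minimizers are minimizers lying in the support. They have $Z$ distinct points, so the rounded laws converge as well. Induction on $n$ shows that the set of trajectories is closed in the compact space of sequences of laws on $[0,1]$. ∎

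**Lemma 2.** *Equation (3) has a unique solution. For every compact set $\mathcal K$ of states and every $\eta>0$, there are $n_1$ and $H$ with the following property. If a trajectory has $\nu_n\in\mathcal K$ for some $n\ge n_1$, then $\nu_t$ is within $\eta$ of $\nu^*$ for all $t\ge Hn$.*

**Lemma 3.** *Every trajectory has a weak limit point with $Z$ atoms.*

### B. Motion of Separated Centroids: Proof of Lemma 2

Suppose that $\nu_{n-1}=(r,p)$ lies in a fixed compact set of states and that $\lambda=1/n$ is small. The support of $Y_n$ consists of $Z$ separated intervals of length $\lambda$. Leaving one without a centroid would cost a positive constant, contrary to (6). The new centroids are thus $(1-\lambda)r_z+\lambda v_z$, with $v_z\in[0,1]$, $v_1=0$ and $v_Z=1$.

Equation (7) gives
$$p_zF(v_z)\Delta_{z-1}=p_z(1-F(v_z))\Delta_z+O(\lambda).$$
An entry moves from index $z$ to $z+1$ with probability $\lambda A(v_z)/\Delta_z+O(\lambda^2)$, and to $z-1$ with probability $\lambda B(v_z)/\Delta_{z-1}+O(\lambda^2)$.

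Up to $O(\lambda^2)$, one step is therefore an Euler step of length $\lambda$ for the following locally Lipschitz system. The interior centroids obey
$$\dot r_z=v_z-r_z,\qquad v_z=F^{-1}\Bigl(\frac{\Delta_z}{\Delta_{z-1}+\Delta_z}\Bigr).\tag{8}$$
The masses follow the birth–death chain with upward rates $A(v_z)/\Delta_z$ and downward rates $B(v_z)/\Delta_{z-1}$.

*The gaps stay positive.* Let $\chi=\min_{i<j}3^{i-j}(r_j-r_i)$, and take a minimizing pair. If $j<Z$, comparison with the pair $(i,j+1)$ gives $\Delta_j\ge2(r_j-r_i)\ge2\Delta_{j-1}$. So $v_j\ge F^{-1}(2/3)$, which also holds for $j=Z$. Likewise $v_i\le F^{-1}(1/3)$. Hence, almost everywhere,
$$\dot\chi\ge3^{-Z}\bigl(F^{-1}(2/3)-F^{-1}(1/3)\bigr)-\chi.$$
The gaps are thus bounded below for all time, uniformly over initial states in $\mathcal K$.

*The centroids converge.* Take two solutions $r$ and $r'$. At an index where $r_z-r_z'$ has a positive maximum, $\Delta_z\le\Delta_z'$ and $\Delta_{z-1}\ge\Delta'_{z-1}$, so $v_z\le v_z'$. It follows from (8) that
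$$\|r(s)-r'(s)\|_\infty\le e^{-s}.$$
Applying this to time shifts of one solution shows that it converges. The limit has positive gaps, so it is an equilibrium of (8), that is, a solution of (3). The same inequality gives uniqueness.

*The masses converge.* The jump rates lie between two positive constants, so all transition probabilities over one unit of time are bounded below. The masses therefore stay bounded below, and the chain forgets its initial law exponentially fast. Its rates converge uniformly to those of the chain whose detailed balance equations are (4). Thus solutions from $\mathcal K$ stay in a compact set of states and converge uniformly to $\nu^*$.

Finally, take $\eta$ small and enlarge $\mathcal K$ to contain the closed $\eta$-ball about $\nu^*$. Choose $S\ge1$ such that solutions from $\mathcal K$ are within $\eta/2$ of $\nu^*$ after time $S$. For large $n$, Gronwall's inequality keeps the trajectory within $\eta/2$ of the solution for time $3S$, where step $t$ takes time $1/t$. Restart the comparison each time $S$ units have elapsed. This proves the lemma. ∎

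### C. Separation of the Centroids: Proof of Lemma 3

Let $K$ be the largest number of atoms of any limit point, and suppose that $K<Z$. Let $n\to\infty$ along a sequence on which $\nu_n$ converges to a law $\nu$ with $K$ atoms and $R_n$ converges to a finite set $R^\infty$.

We fix a sufficiently small $\epsilon>0$ and consider steps $n<t\le(1+\epsilon)n$. The constants $c,C,M$ may depend on $F,Z,\nu,R^\infty$, but not on $\epsilon$ or $n$. The notation $o(1)$ refers to $n\to\infty$, uniformly in $t$.

**Sites.** Call the intervals $[x-2\epsilon,x+2\epsilon]$, for $x\in R^\infty$, *sites*. They are at distance at least $c$ from one another. By (6), all centroids and all values of $Y_t$ lie in sites, and $Y_t$ lies in the same site as $X_{t-1}$.

A site that loses all its centroids never regains one. Hence there is a block $T$ of at least $\epsilon n/(2Z)$ consecutive steps in which no site is vacated. We ignore the sites that are empty during $T$.

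A site is *heavy* if its center is an atom of $\nu$, and *light* otherwise. By Chebyshev's inequality, the probability of changing site in one step is at most $CJ_t\le C/n$. So the mass of a heavy site stays within $O(\epsilon)$ of its mass under $\nu$.

For a site $I$, define its spread
$$G_t=\mathbb E\bigl[\,|X_t-X_t'|;\ X_t,X_t'\in I\,\bigr],$$
where $X_t'$ is an independent copy of $X_t$. The maximality of $K$ implies that
$$\text{light sites have mass }o(1),\qquad\text{heavy sites have }G_t=o(1).\tag{9}$$
Otherwise, some limit point would have an atom in each heavy site and one additional atom.

**Overshoot.** A site is *single* at step $t$ if it has one centroid, and *split* if it has more. Let $[a_t,b_t]$ be the convex hull of its centroids, and put
$$w_t=b_t-a_t,\qquad O_t=\operatorname{dist}(Y_t,[a_t,b_t]),\qquad\Omega_t=\mathbb E[O_t;\ Y_t\in I].$$
Given $Y_t\in I$, the rounding leaves $I$ with probability between $O_t$ and $CO_t$, and its variance is at least $cO_t$. In particular, $\Omega_t\le C/n$.

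The support of $Y_t$ in $I$ lies in an interval of length at most $w_{t-1}+1/n$, and this interval contains $[a_t,b_t]$. Hence, on $I$,
$$O_t\le s_t:=w_{t-1}+1/n-w_t.\tag{10}$$

Suppose that the site is split and $b_t<1$. In (7) with $r=b_t$, the left side is at most $4\epsilon$, and the right side is at least $c\,\mathbb P(Y_t\in I,Y_t>b_t)$. The same argument applies at $a_t$ if $a_t>0$. Therefore
$$\Omega_t\le C\epsilon s_t\qquad\text{at a split site.}\tag{11}$$

**Step 1: heavy sites are split only briefly.** At a heavy site,
$$G_t\ge G_{t-1}+c/n-C\Omega_t.\tag{12}$$
To see this, condition on $X_{t-1}$ and $X'_{t-1}$, and apply Jensen's inequality when they differ. The spread of $Y_t$ is at least
$$(1-1/t)G_{t-1}+\tfrac1t\,\mathbb E|U-U'|\ \mathbb P(X_{t-1}=X'_{t-1}\in I).$$
The last probability is at least $c$, because the site has at most $Z$ atoms, and $G_{t-1}\le4\epsilon$. Projecting $Y_t$ onto $[a_t,b_t]$ lowers the spread by at most $2\Omega_t$. Rounding inside that interval cannot lower it, again by Jensen's inequality. Departures lower it by at most $C\Omega_t$, and arrivals only raise it. This proves (12).

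If the site is split at steps $t+1,\dots,t+k$, then summing (10)–(12) gives, for small $\epsilon$,
$$G_{t+k}\ge ck/n-C\epsilon w_t.\tag{13}$$
Since $w_t\le4\epsilon$, (9) shows that the site cannot be split throughout a quarter of $T$. It is therefore single at some step in the first quarter and at some step in the last.

A maximal run of $k$ split steps between these two starts from $w_t=0$, so it ends with spread at least $ck/n$. At the next step the spread is zero. By (12), one step can lower the spread by at most $C/n$. Hence $k<M$ for a constant $M$.

Consequently, in the middle half $T'$ of $T$, every heavy site has these properties:

- it is single at least once in every $M$ consecutive steps;
- its width is at most $M/n$;
- whenever it is split, $G_t\ge c/n$.

**Step 2: there are no light sites.** Otherwise some heavy site $I$ has a light neighbor $I'$, say on its right. Consider a step at which $I$ has the single centroid $r$. If $r>0$, then (7) gives
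$$c\,\mathbb P(Y_t\in I,\ Y_t<r)\le\mathbb P(Y_t\in I,\ Y_t>r)+4\epsilon.$$
Thus $\mathbb P(Y_t\in I,Y_t>r)\ge c$, and this is also true if $r=0$.

Conditioning on $X_{t-1}$ shows that
$$\mathbb P(r<Y_t\le r+\eta/t)\le\sup_u\,[F(u+\eta)-F(u)],$$
which tends to zero with $\eta$. Hence $\mathbb E[(Y_t-r)_+;Y_t\in I]\ge c/n$, and mass at least $c/n$ passes to $I'$.

By Step 1, the total flow into $I'$ during $T'$ is at least $c\epsilon/M$. By (9) and (10), the total flow out is at most $o(1)\sum_ts_t=o(1)$. This contradicts (9).

**Step 3: the spare centroids stop changing sites.** There are now exactly $K$ sites, all heavy. At each step of $T'$ after the first, $Y_t$ occupies an interval of length $O(1/n)$ in each site. We compare sets $R$ that contain $0$ and $1$, lie in the union of these intervals, and meet each of them. Measure costs in units of $1/t$. Moving the centroids of one site then changes the cost of another by $O(\epsilon)$.

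Let $q_j$ be the $\nu$-mass of site $j$, and let $\alpha_j^\pm$ be the distances from its center to the neighboring centers. Define
$$\varphi_j(v)=q_j\bigl(\alpha_j^+A(v)+\alpha_j^-B(v)\bigr).$$
At the site of $0$, omit the $B$ term and restrict to $v\le0$. At the site of $1$, omit the $A$ term and restrict to $v\ge1$. Each $\varphi_j$ is convex, with a unique minimizer $v_j^*\in[0,1]$ and minimum $\gamma_j>0$.

If site $j$ receives only the centroid $r$, its cost is
$$\mathbb E[\varphi_j(W)\mid X_{t-1}\in I_j]+O(\epsilon),\qquad W=tr-(t-1)X_{t-1}.$$
Up to $O(\epsilon)$, we obtain three facts.

1. One centroid costs at least $\gamma_j$. This cost is attainable if the site was single at step $t-1$.
2. One centroid costs at least $\gamma_j+c$ if the site was split at step $t-1$.
3. Two centroids can achieve cost zero, by taking the ends of the interval.

For the second fact, $G_{t-1}\ge c/n$ implies that the conditional mean of $|W-v_j^*|$ is at least some $c_1>0$. Convexity and uniqueness of the minimizer give $\varphi_j(v)\ge\gamma_j+c_2(|v-v_j^*|-c_1/2)$ for some $c_2>0$, and the fact follows.

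If some site is single, no site can have three or more centroids. Giving two to each of those two sites would lower the cost. Single sites occur by Step 1, so $Z<2K$. It follows that there is a single site at every step, and that exactly $Z-K\ge1$ sites are split.

Suppose that at some step site $j$ becomes single while site $i$ becomes split. We could instead give two centroids to $j$ and one to $i$. Optimality and the three facts imply
$$\gamma_i\ge\gamma_j+c-O(\epsilon)>\gamma_j.$$
Thus every change in the set of split sites strictly increases the sum of $\gamma_j$ over that set. There can be at most $2^K$ changes. Step 1, however, forces a change within every $M+1$ steps, and $|T'|\to\infty$. This contradiction proves the lemma. ∎

### D. Convergence of the Algorithm

A limit point with $Z$ atoms is a state. Lemmas 2 and 3 therefore show that every trajectory converges to $\nu^*$.

This convergence is uniform over trajectories. Apply Lemma 2 with $\mathcal K$ a small closed ball about $\nu^*$. The open conditions "$\nu_n$ is in the interior of $\mathcal K$", for $n\ge n_1$, cover the compact set of trajectories. Finitely many of them suffice.

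Now let $d$ be finite, and let $\hat\nu_n$ be the empirical law of $\widetilde{\mathbf D}_n$. The entries of $\mathbf D_n$ are independent given the past. Those of $\widetilde{\mathbf D}_n$ are independent given $\mathbf D_n$ and $R_n$. So each empirical moment differs from its conditional mean by $O(d^{-1/2})$ in $L^2$. Any sequence of dimensions has a subsequence on which all these differences tend to zero almost surely.

On that event, every limit point of $(\hat\nu_n)_{n\ge1}$ is a trajectory. Indeed, suppose that $n=1$ or that $\hat\nu_{n-1}$ converges to a state. Then the empirical law of $\mathbf D_n$ converges to that of $Y_n$. Its entries approach the support of $Y_n$, and its extremes tend to $0$ and $1$. Assumption 1 and the continuity argument of Lemma 1 complete the induction step.

Uniform convergence of trajectories now gives the claim about $\hat\nu_N$. By unbiasedness,
$$\mathcal E_{N,d}=\mathbb E\int(x-\mu)^2\,d\hat\nu_N(x)-\frac{\operatorname{Var}U}{N},$$
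so bounded convergence gives the claim about the error. ∎

## Appendix B. Proof of the Tradeoff

### A. Key Lemmas

Let $(r,p)$ solve (3) and (4). Put $\omega_z=p_zA(r_z)=p_{z+1}B(r_{z+1})$ for $1\le z<Z$, and $\omega_0=\omega_Z=0$.

**Lemma 4.** *The law $\nu^*$ has mean $\mu$. Moreover, $V_Z=\sum_{z<Z}\omega_z\Delta_z$ and $\tau\le2\sum_z\omega_z\le1$.*

*Proof.* Since $A(x)-B(x)=\mu-x$ and $B(0)=A(1)=0$, we have $\omega_{z-1}-\omega_z=p_z(r_z-\mu)$. Summing gives the mean. Multiplying by $r_z$ and summing by parts gives the variance. Finally, $2\sum_z\omega_z=\sum_zp_z\mathbb E|U-r_z|$. ∎

**Lemma 5.** *For every $x\in[r_z,r_{z+1}]$, we have $\Delta_z\ge\frac23L(x)$.*

*Proof.* By reflection, assume $x\ge m$. The function $L$ is 1-Lipschitz and vanishes at $m$, which settles the case $r_z\le m$. For each interior $r_i>m$, equation (3) gives
$$\Delta_i-\Delta_{i-1}=\Delta_{i-1}\frac{2F(r_i)-1}{1-F(r_i)}\ \ge\ 2\int_{\max\{r_{i-1},m\}}^{r_i}(2F-1).\tag{14}$$
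If $r_z>m$, summing yields $\Delta_z\ge2L(r_z)$. Hence $L(x)\le L(r_z)+\Delta_z\le\frac32\Delta_z$. ∎

### B. Proof of Theorem 2

The function $L$ is convex and satisfies $L(x)\ge c(x-m)^2$ on $[0,1]$. Part (a) follows from Lemma 5.

For part (b), the two lemmas and Jensen's inequality give
$$2V_Z=\sum_zp_z\bigl[A(r_z)\Delta_z+B(r_z)\Delta_{z-1}\bigr]\ge\frac23\sum_zp_zL(r_z)\,\mathbb E|U-r_z|\ge\frac23\,\tau L(\mu).$$
Here the terms containing $A(1)$ or $B(0)$ are zero.

For part (c), let $\Delta(x)$ be the length of the gap containing $x$, and put $\delta=\Delta(m)$. By (3), $\delta$ is the smallest gap. Applying Lemma 5 at $0$ and $1$ shows that all interior centroids lie in a compact subinterval of $(0,1)$ that does not depend on $Z$.

On this subinterval, the fraction in (14) is at most $C(r_i-m)$. Summing the equality in (14) gives, for interior $r_z>m$,
$$\Delta_z\le\delta+C(r_z-m)(r_z-m+\delta).$$
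The corresponding bound holds below $m$. Together with Lemma 5, this proves
$$\Delta(x)\asymp\delta+(x-m)^2.\tag{15}$$
In particular, $Z-1=\int_0^1dx/\Delta(x)\asymp\delta^{-1/2}$.

Put $\beta=1/(2\kappa)$. For interior $z$, equations (3) and (4) give
$$\log\frac{\omega_z\Delta_z^\beta}{\omega_{z-1}\Delta_{z-1}^\beta}=\log\frac{A(r_z)}{B(r_z)}+\beta\log\frac{F(r_z)}{1-F(r_z)}.$$
Because $\mu=m$, we have $A(m)=B(m)=\tau/2$. As a function of $r_z$, the right side therefore vanishes at $m$, and its derivative there is $-2/\tau+4\beta f(m)=0$. It is thus $O((r_z-m)^2)=O(\Delta_z)$.

The gaps sum to $1$, so the numbers $\omega_z\Delta_z^\beta$ are all within constant factors of one another. Lemma 4 and (15) now yield
$$V_Z\asymp\frac{\sum_z\Delta_z^{1-\beta}}{\sum_z\Delta_z^{-\beta}}\asymp\frac{\int_0^1(\delta+(x-m)^2)^{-\beta}\,dx}{\int_0^1(\delta+(x-m)^2)^{-\beta-1}\,dx}.$$
The denominator has order $\delta^{-\beta-1/2}$. The numerator has order $\delta^{1/2-\beta}$, $\log(2/\delta)$ or $1$, according as $\beta$ is greater than, equal to or less than $1/2$. Substituting $\delta\asymp Z^{-2}$ finishes the proof. ∎

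## Appendix C. Proof of the Worst-Case Bounds

### A. Upper Bound

Put $\lambda=1/n$. The uniform grid gives $J_n\le Z^{-2}$.

We also have $J_n\le\lambda$. For $n\ge2$, multiply the values of $\widetilde{\mathbf D}_{n-1}$ by $1-\lambda$ and add $\lambda$ to the largest. If there is only one value, keep both versions. The resulting set covers $\mathbf D_n$ and is within $\lambda$ of every entry.

We claim that $J_n\le C\sqrt{\lambda/Z^3}$. The two bounds above imply this unless $1\le\sqrt{\lambda Z^3}\le Z/36$. In that range, put $k=\lceil\sqrt{\lambda Z^3}\rceil$, so that $k+1\le Z/12$.

Pad the values of $\widetilde{\mathbf D}_{n-1}$ to $Z$ points of $[0,1]$, and consider the $Q\ge Z/4$ interior points of even rank. Their frequencies sum to at most $1$. So do the distances between their left and right neighbors. For at least $Q/3$ of these points, both quantities are at most $3/Q$.

Delete $k+1$ such points and insert $\{0,1/k,\dots,1\}$. For the resulting set $R$,
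$$J(\widetilde{\mathbf D}_{n-1},R)\le(k+1)(3/Q)^3.$$
Since $g_R$ is $1/k$-Lipschitz, $J_n\le Ck/Z^3+\lambda/k$, which proves the claim. Inserting the three bounds into (2) gives the upper bound of Theorem 3.

### B. Lower Bound

Let
$$k=\min\bigl\{\lfloor Z/2\rfloor,\ \lceil\sqrt{Z^3/N}\,\rceil+1\bigr\},\qquad h=\frac1{2k}.$$
Then $k\ge2$ and $k^2N\ge Z^3/4$. Let $R$ consist of $x_i=ih$ for $0\le i\le k$, followed by points that divide $[1/2,1]$ into $Z-1-k$ equal gaps. We call these $Z$ points *anchors*. Every gap is at least $1/(2Z)$.

Build a vector with two kinds of entries.

- *Fixed entries.* Put $\lfloor d/(4Z)\rfloor$ at every anchor, and a further $\lfloor d/(4k)\rfloor$ at each of $x_1,\dots,x_{k-1}$.
- *Probes.* Put $P=\lfloor\gamma d/k\rfloor$ at each of $x_1,\dots,x_{k-1}$, where $\gamma$ is a small absolute constant.

Set all other entries to zero. The first $\lceil N/2\rceil$ clients hold this vector, so their compression is lossless. The remaining clients hold the same vector with the probes set to zero.

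**The process with centroids $R$.** Suppose first that every client uses $R$. At a step $n>\lceil N/2\rceil$, a probe at $x_i$ is shifted to $x_i-ih/n$. It then falls to $x_{i-1}$ with probability $i/n\le1/2$. Its rounding variance lies between $h^2i/(2n)$ and $h^2i/n$.

The largest expected number of probes at a nonzero anchor grows by a factor of at most $1+1/n$ per step, so it never exceeds $2P$. The probes are independent. By Chernoff's bound, the probability that some such count ever exceeds $4P$ is at most $Nke^{-2P/3}\le1/4$. Call the complementary event *good*.

**On the good event, $R$ is the unique minimizer.** Let $R'\ne R$ be a competing set. It contains the extreme entries $0$ and $1$. We compare costs without the factor $1/d$.

Call an anchor *lost* if no point of $R'$ is within $1/(8Z)$ of it, and let $t$ be the number of lost anchors. Represent each other anchor $x_i$ by its nearest point $x_i+e_i\in R'$. At most $t$ points of $R'$ are not representatives.

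Call a gap of $R$ *intact* if its endpoints have representatives that are consecutive in $R'$. Call it *safe* if it and its neighboring gaps are intact. At most $3t$ gaps are not intact, so at most $9t$ are unsafe.

Under $R$, the probes in one gap cost at most $4Ph^2k/n\le8\gamma d/Z^3$. Unsafe gaps therefore save at most $72\gamma td/Z^3$. The fixed entries at lost anchors cost at least $td/(512Z^3)$.

For a probe $y$ in a safe gap $(x_{i-1},x_i)$,
$$g_{R'}(y)\ge(x_i+e_i-y)(y-x_{i-1}-e_{i-1})\ge g_R(y)-2h(|e_{i-1}|+|e_i|).$$
We have $e_0=0$. For $1\le j<k$, the saving charged to an endpoint $x_j$ of a safe gap is at most $16Ph|e_j|$. Both gaps next to $x_j$ are intact and have length $h$, so its fixed entries cost at least $dh|e_j|/(16k)$.

For small $\gamma$, the total saving on probes is thus at most half the cost of the fixed entries. That cost is positive for $R'$ and zero for $R$. Hence $R$ is the unique minimizer. By induction, MUCSC coincides with the process above on the good event.

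**The error.** The sum of the probe indices starts at $S_0=Pk(k-1)/2$ and never increases. Its expectation is multiplied by $1-1/n$ at step $n$, so it remains at least $S_0/2$. Its expectation restricted to the good event is therefore at least $S_0/4$. For each of the last $\lfloor N/2\rfloor$ steps,
$$\mathbb EJ_n\ge\frac{h^2S_0}{8Nd}\ge\frac c{kN}.$$
By (2), $\mathcal E_{N,d}\ge c'/k\ge c''\min\{\sqrt{N/Z^3},1\}$. ∎
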